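\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\B{\mathcal{B}}
\def\F{\mathcal{F}}
\def\U{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Hidden Terminals: Tight Palette Bounds for
Decentralized Coloring of Bipartite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized graph coloring when every conflict is sensed by at
least one of the two devices involved, but possibly not by both. Checco and
Leith showed that the chromatic number of colors suffices if the directed
sensing graph is strongly connected. We determine, up to constant factors, how
many colors are needed without this assumption when the interference graph is
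bipartite. For networks of at most $N$ devices whose sensing graph has at most
$s$ source components, the answer is $\Theta(\min\{s,\sqrt N\})$ if the solver
must succeed with probability one. It is $\Theta(\log N\,\log(1+s/\log N))$ if
a failure probability between $1/N$ and $1/2$ is allowed. With no condition on
connectivity the two answers are $\Theta(\sqrt N)$ and $\Theta(\log^2N)$. The
lower bounds are topological. They hold even for solvers with distinct labels,
shared randomness, unlimited time and unlimited messages along the sensing
arcs. The upper bounds are attained in polynomial time by synchronous solvers
that know $N$ and $s$, sense one bit per iteration, and begin with a phase of
deliberate collisions. The probability-one solver also uses distinct labels.
For larger chromatic numbers we give bounds that do not match.
\end{abstract}

\section{Introduction}

Assigning channels or time slots to wireless devices is a coloring problem,
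and it must often be solved by devices that know only whether their own
transmissions succeed. Hidden terminals make even this information one-sided:
$u$ may disturb $v$ while noticing nothing itself. We record this by an arc
$u\to v$ of the \emph{sensing graph}. Checco and Leith~\cite{CL13} proved that
Communication-Free Learning (CFL) finds a proper coloring with probability one
whenever one exists, provided the sensing graph is strongly connected. They
also showed that spare colors can make up for missing connectivity. It is
enough that each strong component has one spare color for every outside device
that it senses.

This raises the question of what missing connectivity really costs. Their
condition can call for $N$ colors on a two-colorable network of $N$ devices.
Some of this cost may be due to the algorithm or its analysis. The rest is
spectrum that no protocol can recover.

We answer the question for bipartite interference graphs. Here the chromatic
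number is two, so every further color is due to sensing alone. With no
condition on connectivity, the least sufficient palette is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Requirement & Colors & \\
\hline
Probability one, solver axioms of~\cite{CL13}, labels allowed
 & $\Theta(N)$ & Proposition~\ref{prop:linear}\\
Probability one, any labeled solver & $\Theta(\sqrt N)$ & Theorem~\ref{thm:sure}\\
Probability $1-1/N$, or only $1/2$, any solver & $\Theta(\log^2N)$ & Theorem~\ref{thm:whp}\\
\hline
\end{tabular}
\end{center}
The last two lines are our main results. We prove them with the optimal
dependence on the number of source components, which is therefore the quantity
that governs the worst-case cost. In both lines the lower bound allows
arbitrary messages along the sensing arcs, while the upper bound uses a single
sensed bit per iteration. The loss is thus caused by the direction in which
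information flows, and richer sensing along the same arcs cannot reduce it by
more than a constant factor.

The quantity $\log^2N$ matters in strongly connected bipartite networks too.
For solvers that may pass messages along the arcs, we show that $C\log^2N$
colors allow convergence in $O(\log N)$ iterations, whereas $c\log^2N$ colors
can force $N^{1-\delta}$ iterations, for any fixed $\delta>0$ and a suitable
$c=c(\delta)>0$ (Theorem~\ref{thm:time}).

The source of the difficulty is a symmetry. A bipartite graph does not say
which of its sides is which, so devices that see different parts of it may
make opposite choices. We arrange the possible views around a sphere on which
exchanging the sides is the antipodal map. The Borsuk--Ulam theorem then gives
one bad network for each fixed choice of the random bits. To defeat most
choices of the random bits with a single network, we combine Tucker's lemma
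with the Sauer--Shelah lemma. This forces $\Omega(\log N)$ new colors at each
of $\Omega(\log N)$ scales.

\section{Related Work}

CFL and the solver axioms are due to Duffy, Bordenave and Leith~\cite{DBL13},
and sensing restrictions were added in~\cite{CL13}. Fast convergence with
symmetric sensing and more colors than the maximum degree is studied
in~\cite{CL14,CS19,Bert20}. Bernard et al.~\cite{BDPT08} study
self-stabilizing coloring over one-way links, with bounds in terms of $N$ and
the maximum degree. We know of no earlier bound on the palette that every
solver needs, relative to the chromatic number, other than those inherited
from online coloring.

Online coloring is the closest problem. Directing each edge from its earlier
to its later endpoint turns a solver into an online algorithm, so online lower
bounds apply here. Bipartite graphs can be colored online with
$\Theta(\log N)$ colors, and no fewer, by deterministic and by randomized
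algorithms~\cite{LST89,Vis92,GKMZ14}. The best constants for the randomized
case are in~\cite{KYY25}. An online algorithm sees the whole past, whereas a
device sees only what lies upstream of it. Our results show that this
difference raises $\log N$ to $\sqrt N$ in the deterministic case and to
$\log^2N$ in the randomized case. For online coloring with larger chromatic
number see~\cite{Vis92,KYY25,Li26,Mag26}.

Several of our ingredients are borrowed. Signaling by collisions is used in
multiplayer bandits~\cite{BP19}. Raising a rank when two equal ranks disagree
resembles the online algorithm of~\cite{LST89}, and the triangular count in
its analysis resembles wait-free renaming~\cite{MA95}. Choosing the reachable
vertex with the least random key is Cohen's device~\cite{Coh97}. Our first
lower bound uses a layered form of the Borsuk graph~\cite{Mat03}, and its fine
subdivisions recall those of~\cite{HS99}. The labeling to which we apply
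Tucker's lemma is modeled on Matou\v{s}ek's proof of Kneser's
conjecture~\cite{Mat04}. Theorem~\ref{thm:time}(a) adapts the exponential
shifts of Miller, Peng and Xu~\cite{MPX13}. Theorem~\ref{thm:k}(b) adapts
Vishwanathan's online version~\cite{Vis92} of Wigderson's
algorithm~\cite{Wig83}.

\section{Preliminaries}

\subsection{Coloring Problems}

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. A \emph{network} is a
loopless directed graph whose vertices have distinct labels in $[N]$, where
$N\ge2$. Both $u\to v$ and $v\to u$ may be present. Forgetting directions
gives the interference graph, to which the words \emph{proper},
\emph{bipartite} and \emph{$k$-colorable} refer. Every edge is therefore
sensed at one end at least, which is condition (A) of~\cite{CL13}.

A \emph{source component} is a strong component that no arc enters from
outside. For $1\le s\le N$, let $\B(N,s)$ be the class of bipartite networks
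with labels in $[N]$ and at most $s$ source components. The class $\B(N,N)$
carries no restriction on connectivity.

\subsection{Decentralized Solvers}

In iteration $t=1,2,\dots$ each vertex $v$ selects a color $x_v(t)\in[D]$. It
is \emph{unsatisfied} if $x_u(t)=x_v(t)$ for some $u\to v$. A solver may depend
on $N$, $s$ and $D$. It \emph{succeeds} if $\vec x(t)$ is eventually constant
and proper, which is axiom (D1) of~\cite{CL13}. Axiom (D2) says that
$\vec x(t)$ never changes after it first becomes proper. We impose (D2) only
where we say so.

\begin{definition}[One-bit solver]
Each vertex selects its color as a function of its label, a random string
$\omega$, and the record of whether it was satisfied in each earlier iteration.
The solver is \emph{anonymous} if the vertices ignore their labels and run one
program on independent private parts of $\omega$.
\end{definition}

\begin{definition}[Message-passing solver]
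In each iteration every vertex selects a color and broadcasts it, with an
arbitrary message, along its outgoing arcs. Both are functions of its label,
the labels of its in-neighbors, all that it received in earlier iterations,
and a shared random string $\omega$.
\end{definition}

One-bit solvers are a special case of message-passing solvers. Let
$D_\epsilon(N,s)$ be the least $D$ for which some message-passing solver
succeeds with probability at least $1-\epsilon$ on every network in $\B(N,s)$.

\section{Coloring Problems Without Strong Connectivity}

\subsection{What a Device Can Learn}

A vertex $u$ is \emph{upstream} of $v$ if $u=v$ or there is a directed path
from $u$ to $v$. The \emph{view} of $v$ is the labeled network induced by the
vertices upstream of $v$, with $v$ marked. A vertex set is \emph{closed} if it
contains the in-neighbors of all its members. Passing to the subnetwork on a
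closed set does not change the views of its vertices.

\begin{definition}[View rule]
A view rule maps every view to an element of $[D]\cup\{\bot\}$. It succeeds on
a network if, applied at every vertex, it gives no $\bot$ and a proper coloring.
\end{definition}

\begin{lemma}\label{lem:view}
Fix a message-passing solver and $\omega$. Then $x_v(t)$ depends only on the
labels and in-neighbor lists of the vertices $u$ with directed distance
$\dist(u,v)\le t-1$. Hence the final color of $v$, taken to be $\bot$ if there
is none, is given by a view rule.
\end{lemma}
\begin{proof}
By induction on $t$, the first statement holds both for the color and for the
message of $v$ in iteration $t$.
\end{proof}

\begin{lemma}\label{lem:signal}
Let $D\ge2$, and let at most $N$ vertices hold distinct labels in $[\Lambda]$
and private strings of length $b$. With one-bit sensing, every vertex can learn
its view and all the strings in it in a fixed number of iterations polynomial
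in $\Lambda$, $N$ and $b$. In each of these iterations all but at most two
vertices select color $1$.
\end{lemma}
\begin{proof}
A frame has one iteration for each ordered pair $(i,j)$ of distinct labels. In
it, $j$ selects color $2$, vertex $i$ selects color $2$ exactly when the bit it
is sending is $1$, and all others select color $1$. So $j$ is unsatisfied if
and only if $i\to j$ and the bit is $1$. A first frame of ones tells each
vertex its in-neighbors. Every later frame carries one bit along every arc.
The vertices now forward all the labels, in-neighbor lists and strings that
they know, in a format of fixed length, $N$ times.
\end{proof}

\subsection{Examples}

\subsubsection{Unequal Transmit Powers}
In the channel model of~\cite{CL13}, $j\to i$ when $\gamma_{ji}P_j\ge Q_i$,
where $\gamma_{ji}$ is a path gain, $P_j$ a power and $Q_i$ a threshold. Every
acyclic network arises in this way, even with reciprocal gains. Let the powers
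strictly decrease along a topological order, let $Q_i=1$, and let
$\gamma_{ij}=\gamma_{ji}$ be $1/\max(P_i,P_j)$ on edges and $0$ elsewhere. The
hard networks for Theorems~\ref{thm:sure} and~\ref{thm:whp} are acyclic. We do
not claim that they arise from distance-based path loss in the plane.

\subsubsection{Limits of the Existing Solvers}
Let $N-1$ devices each have a single arc, all pointing to one further device.
Under CFL the $N-1$ devices keep their initial uniform colors. If
$D\le(N-1)/(2\ln N)$, they occupy the whole palette with probability at least
$1-1/N$, and the last device is never satisfied. For success with probability
one, a linear palette is needed by every solver that meets the axioms
of~\cite{CL13}.

\begin{proposition}\label{prop:linear}
Suppose a one-bit solver succeeds with probability one on every network in
$\B(N,N)$. If it also satisfies \textup{(D2)} almost surely on every such
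network, or if it is anonymous, then $D>N/2-1$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

With labels, $N$ colors trivially suffice under (D2). To use far fewer with
probability one, a one-bit solver must both use labels and relax (D2).

\section{Solving Coloring Problems Without Strong Connectivity}

\subsection{Algorithm}

The \emph{root} of a source component is its vertex of least label. A
\emph{predecessor} of a strong component $C$ is another component with an arc
into $C$. Algorithm~\ref{alg} gives each component a rank and an upstream root,
called its anchor. It has a deterministic and a randomized version.

\begin{algorithm}[h]
\caption{Run at every vertex $v$}\label{alg}
\begin{algorithmic}[1]
\STATE In the randomized version, draw a label and a key independently and
uniformly from $[N^4]$.
\STATE Learn the view, and any keys in it, by Lemma~\ref{lem:signal}.
\FOR{each strong component $C$ of the view, in topological order}
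\STATE If $C$ is a source component, let $r(C)=1$ and let $a(C)$ be its root.
Otherwise proceed as follows.
\STATE \emph{Deterministic version.} Let $\rho$ be the largest rank of a
predecessor and $A$ the set of anchors of predecessors of rank $\rho$. Let
$a(C)$ be the member of $A$ of least label. Let $r(C)=\rho$ if $|A|=1$, and
$r(C)=\rho+1$ otherwise.
\STATE \emph{Randomized version.} Let $a(C)$ have least key among the anchors
of the predecessors. Let $r(C)$ be the maximum over predecessors $C'$ of
$r(C')+\mathbf 1[a(C')\ne a(C)]$.
\ENDFOR
\STATE With $C$ the component of $v$, select color
$2r(C)-(\dist(a(C),v)\bmod2)$ from now on, or color $1$ if this exceeds $D$.
\end{algorithmic}
\end{algorithm}

Both versions are one-bit solvers, and the randomized one is anonymous. They
use polynomially many iterations and polynomial computation. Step 2 is
implicit communication, and satisfied devices change color during it. When
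the labels are distinct, however, it cannot produce a proper coloring unless
two vertices cover all edges. On all other networks (D2) therefore holds.

\begin{lemma}\label{lem:proper}
On a bipartite network with distinct labels and keys, Algorithm~\ref{alg}
succeeds if all ranks are at most $D/2$.
\end{lemma}
\begin{proof}
Views are closed, so all vertices that see a component compute the same rank
and anchor for it. In both versions, if $u\to v$ and their components have the
same rank, then they have the same anchor. The distances from this anchor to
$u$ and to $v$ have different parity, because the network is bipartite.
\end{proof}

\subsection{Convergence Analysis}

Our first main result concerns convergence with probability one, the guarantee
sought in~\cite{CL13}.

\begin{theorem}\label{thm:sure}
Let $1\le s\le N$ and $M=\min\{s,\sqrt{2N}\}$. Then
\[
\lfloor M/2\rfloor\le D_0(N,s)\le 2M .
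\]
The upper bound is attained by the deterministic version of Algorithm~\ref{alg}.
\end{theorem}
\begin{proof}
The lower bound is proved in the Appendix. For the upper bound, let $A_r$ be
the set of anchors of the components of rank $r$, and let $R$ be the largest
rank. A component of rank $r+1$ either copies the anchor of a predecessor of
rank $r+1$, or takes the least of two or more members of $A_r$. By induction
along a topological order, $A_{r+1}\subseteq A_r\setminus\{\max A_r\}$. Hence
$|A_r|\ge R-r+1$. This gives $R\le|A_1|\le s$. There are at least
$\sum_r|A_r|$ components, so also $R(R+1)/2\le N$. Thus $R\le M$, and
Lemma~\ref{lem:proper} applies.
\end{proof}

In particular, two colors suffice for a bipartite network with one source
component, whether or not it is strongly connected. When $s$ is large, allowing
a small chance of failure reduces the palette greatly.

\begin{theorem}\label{thm:whp}
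Let $1\le s\le N$, $L=\log N$ and $1/N\le\epsilon\le1/2$. Then, with absolute
implied constants,
\[
D_\epsilon(N,s)=\Theta\bigl(L\log(1+s/L)\bigr).
\]
The upper bound is attained by the randomized version of Algorithm~\ref{alg}.
In particular $D_\epsilon(N,N)=\Theta(\log^2N)$.
\end{theorem}
\begin{proof}
The lower bound is proved in the Appendix. For the upper bound, the labels are
distinct and the keys are distinct except with probability $N^{-2}$. Condition
on this event and on the labels. The keys then order the roots uniformly at
random.

Let $S(v)$ be the set of roots upstream of $v$. The anchor of $v$ is the member
of $S(v)$ of least key. Put $\tau=\lceil4L\rceil$. If $u$ is upstream of $v$
and $|S(u)|\ge|S(v)|/2$, then the $\tau$ members of $S(v)$ of least key all
miss $S(u)$ with probability at most $2^{-\tau}$. So, except with probability
$N^{-2}$, for every such pair the anchor of $u$ is among those $\tau$ members.

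A component of rank $r$ ends a directed path along which the anchor changes
$r-1$ times. Its key decreases at each change, so the path contains $r$
vertices with distinct anchors. Group these by $j=\lfloor\log|S(\cdot)|\rfloor$.
Comparing each member of a group with its last member shows that group $j$ has
at most $\min\{2^{j+1},\tau\}$ members. If $s>\tau$, summing over $j\le\log s$
gives $r\le\tau(4+\log(s/\tau))$. If $s\le\tau$ we use $r\le s$. In both cases
$r\le5\tau\log(1+s/\tau)\le25L\log(1+s/L)$. Apply Lemma~\ref{lem:proper}. The
failure probability is at most $2N^{-2}\le1/N$.
\end{proof}

\subsection{Convergence Rate}

Strong connectivity makes two colors sufficient for a bipartite network, but
the feedback may travel a long way. A solver that cannot wait for it pays the
same price as one that never receives it.

\begin{theorem}\label{thm:time}
\textup{(a)} There is a constant $C$ such that, for all large $N$, some
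message-passing solver with at most $C\log^2N$ colors settles on a proper
coloring of every network in $\B(N,N)$ within $C\log N$ iterations, with
probability at least $1-1/N$.

\textup{(b)} For each $\delta\in(0,1)$ there is $c>0$ such that the following
holds for all large $N$. For every message-passing solver with
$D\le c\log^2N$ and every $T\le N^{1-\delta}$, there is a strongly connected
network in $\B(N,1)$ on which $\vec x(T)$ is improper with probability greater
than $1/2$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

If every edge is sensed at both ends, the decomposition of Linial and
Saks~\cite{LS93} lets a message-passing solver color a bipartite network with
$O(\log N)$ colors in $O(\log^2N)$ iterations, with high probability. At that
palette size, therefore, hidden terminals can slow every solver from
polylogarithmic to almost linear time, even under the hypotheses
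of~\cite{CL13}.

\subsection{Relaxing Bipartiteness}

For larger chromatic numbers we have the following bounds. They concern
different success probabilities, and we do not claim that either is tight.

\begin{theorem}\label{thm:k}
Consider all $k$-colorable networks with labels in $[N]$.

\textup{(a)} For $2\le k\le N$, a message-passing solver that succeeds on each
of them with probability one needs $\Omega(\sqrt{kN})$ colors.

\textup{(b)} For fixed $k\ge3$ and large $N$, an anonymous one-bit solver with
$O(N^{1-1/(k-1)}\log^3N)$ colors succeeds on each of them with probability at
least $1-1/N$, in polynomially many iterations.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\section{Conclusions}

For bipartite interference graphs, we have determined up to constant factors
the number of colors needed for any number of source components, both with
probability one and with high probability. With unrestricted sensing the
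answers are $\sqrt N$ and $\log^2N$. One sensed bit per iteration attains
them, and messages along the sensing arcs do not improve them. The bounds are
worst-case, and the constant in our $\log^2N$ lower bound is very small.

We leave open the right order for chromatic number three and above, and the
dependence on $\epsilon$ between $0$ and $1/N$. It is also open whether a
polylogarithmic palette suffices with high probability for one-bit solvers
that satisfy (D2) on every bipartite network.

\section*{Appendix: Proofs}

We use three classical results. For $X,Y\in\{-1,0,1\}^n$, let $|X|$ be the
number of nonzero entries of $X$, and write $X\preceq Y$ if $X_i\in\{0,Y_i\}$
for all $i$.
\begin{description}
\item[Borsuk--Ulam theorem~\cite{Mat03}.] Every continuous odd map
$S^{m-1}\to\mathbb R^{m-1}$ has a zero.
\item[Tucker's lemma, in the form used in~\cite{Mat04}.] Let $\lambda$ map
$\{-1,0,1\}^n\setminus\{0\}$ to $\{\pm1,\dots,\pm(n-1)\}$, with
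$\lambda(-X)=-\lambda(X)$. Then $\lambda(X)=-\lambda(Y)$ for some $X\preceq Y$.
\item[Sauer--Shelah lemma~\cite{Sau72,She72}.] Let $Z\subseteq\{\pm1\}^n$ and
$1\le d\le n$. If the projection of $Z$ to every set of $d$ coordinates omits
some pattern, then $|Z|\le\sum_{i<d}\binom ni\le(en/d)^d$.
\end{description}

\subsection*{The lower bound for probability one}

\begin{lemma}\label{lem:cover}
Let $m\ge2$ and $0<\delta<1$. The unit sphere $S^{m-1}$ has a finite cover $\U$
by nonempty open sets of diameter at most $\delta$, divided into $m$ classes,
such that each class is closed under $U\mapsto-U$ and distinct members of a
class have disjoint closures.
\end{lemma}
\begin{proof}
Take a sufficiently fine, centrally symmetric triangulation of the sphere and
pass to its barycentric subdivision. For each vertex $p$ of the subdivision,
let $U_p$ be the set of points whose barycentric coordinate at $p$ exceeds
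$1/(m+1)$. These sets cover the sphere, since every point has a coordinate of
at least $1/m$. Classify $U_p$ by the dimension of the face with barycenter
$p$. Two vertices of one class lie in no common simplex, so the closures of
their sets are disjoint.
\end{proof}

\begin{lemma}\label{lem:sphere}
For each $m\ge1$ there is a family of acyclic bipartite networks, each with
labels in $[2m^2]$ and at most $2m$ sources, with the following property. A
view rule that succeeds on all of them uses at least $m$ colors on one of them.
\end{lemma}
\begin{proof}
For $m=1$ take a single vertex. Let $m\ge2$, and use Euclidean distance on
$S^{m-1}$.

\emph{Construction.} Choose covers $\U_1,\dots,\U_m$ in turn by
Lemma~\ref{lem:cover}, with diameter bounds $\delta_1=1/2$ and
$\delta_{r+1}=\min\{\delta_r/2,\eta_r/8\}$. Here $\eta_r>0$ is the least
distance between distinct members of one class of $\U_r$. Put
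$\rho_r=\sum_{r<j\le m}\delta_j$, so that $\rho_r\le\min\{\delta_r,\eta_r/4\}$.

Form a digraph $H$ on the pairs $(r,U)$ with $U\in\U_r$, and call $r$ the
level. Its arcs are
\[
(q,W)\to(r,U)\quad\text{whenever } q<r \text{ and } U\cap(-W)\ne\emptyset .
\]
Label $(r,U)$ by $r$, the class of $U$, and one bit that differs between $U$
and $-U$. There are $2m^2$ possible labels. For $y\in S^{m-1}$ let
\[
V(y)=\{(r,U):\dist(y,U)\le\rho_r\},
\]
and let $H_y$ be the subgraph of $H$ induced by $V(y)\cup V(-y)$.

The sets $V(y)$ and $V(-y)$ are disjoint, because $2\rho_r+\delta_r<2$.
Suppose $(r,U)\in V(y)$ and $(q,W)\to(r,U)$, and take $z\in U\cap(-W)$. Then
$|y-z|\le\rho_r+\delta_r\le\rho_q$, so $(q,W)\in V(-y)$. The same holds with
$y$ and $-y$ exchanged. Thus $H_y$ is closed in $H$ and is bipartite.

Since $2\rho_r<\eta_r$, the set $V(y)$ has at most one vertex $(r,U)$ of each
level and class. The vertex of $V(-y)$ of that level and class is then
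$(r,-U)$. So the labels in $H_y$ are distinct. Every vertex above level $1$
has an in-neighbor at level $1$, so $H_y$ has at most $2m$ sources. The
networks $H_y$ form our family.

\emph{Counting colors.} Let a view rule succeed on every $H_y$. Each vertex of
$H$ lies in some $H_y$, and has the same view in all that contain it. It
therefore has a well-defined color. For $c\in[D]$ set
\[
f_c(y)=\sum_{(r,U)\text{ of color }c}\dist(y,S^{m-1}\setminus U),
\qquad g_c(y)=f_c(y)-f_c(-y).
\]
Then $f_c(y)>0$ exactly when $y$ lies in a set of color $c$. By the
Borsuk--Ulam theorem there is a point $y$ with $\sum_c c^{\,i}g_c(y)=0$ for
$i=1,\dots,m-1$. Any $m-1$ or fewer columns of the Vandermonde matrix
$(c^{\,i})$ are independent. So $g(y)$ is zero or has at least $m$ nonzero
entries.

If $g_c(y)\ne0$, then some set of color $c$ contains $y$ or $-y$, and so $c$
occurs in $H_y$. This settles the second case. Suppose that $g(y)=0$, and for
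each level $r$ choose $U_r\in\U_r$ containing $y$. If two of the vertices
$(r,U_r)$ had the same color $c$, then $f_c(-y)=f_c(y)>0$, so some $(q,W)$ of
color $c$ would have $-y\in W$. Its level differs from that of at least one of
the two vertices, and it is adjacent to that vertex in $H_y$. This contradicts
success. So the $m$ vertices $(r,U_r)$ of $H_y$ have distinct colors.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sure}]
The class $\B(N,s)$ is finite. If a solver succeeds with probability one on
each member, then some $\omega$ makes it succeed on all of them. Fix this
$\omega$ and put $m=\lfloor M/2\rfloor$, which we may assume is positive. Then
$2m^2\le N$ and $2m\le s$. Lemmas~\ref{lem:view} and~\ref{lem:sphere} give
$D\ge m$.
\end{proof}

\subsection*{The lower bound for high probability}

Let $\Omega$ be a finite ordered set, and let $\F$ be a family of nonempty
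subsets of $\Omega$ that contains all singletons. For
$\sigma\in\{\pm1\}^\Omega$ we define a network $H_\sigma$ on
$\F\times\{\pm1\}$, with labels that do not depend on $\sigma$. The \emph{side}
of a vertex $(F,\alpha)$ is $\alpha\,\sigma(\min F)$. There is an arc
$(E,\beta)\to(F,\alpha)$ if $E\subsetneq F$ and the two sides differ. This
network is acyclic and bipartite, with $2|\F|$ vertices and $2|\Omega|$
sources.

For $F\in\F$, let $H_\sigma[F]$ be induced by the vertices $(E,\beta)$ with
$E\subseteq F$. It is closed in $H_\sigma$ and depends only on $\sigma|_F$.
Negating $\sigma$ on $F$ exchanges its sides but leaves it unchanged as a
labeled network.

Fix a view rule, and a total order on the subsets of $[D]$. If the rule fails
on $H_\sigma[F]$, put $\Phi(F,\sigma)=\infty$. Otherwise let $\Gamma^+$ and
$\Gamma^-$ be the sets of colors on the two sides of $H_\sigma[F]$, and put
\[
\Phi(F,\sigma)=|\Gamma^+|+|\Gamma^-|,\qquad
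\theta(F,\sigma)=\begin{cases}
+1&\text{if $\Gamma^+$ precedes $\Gamma^-$,}\\
-1&\text{if $\Gamma^-$ precedes $\Gamma^+$,}\\
\sigma(\min F)&\text{if $\Gamma^+=\Gamma^-$.}
\end{cases}
\]
Both quantities depend on $\sigma$ only through $\sigma|_F$. Negating $\sigma$
preserves $\Phi$ and negates $\theta$. Also, $\Phi$ is nondecreasing in $F$.

\begin{lemma}\label{lem:sign}
If $E\subsetneq F$ and $\Phi(E,\sigma)=\Phi(F,\sigma)<\infty$, then
$\theta(E,\sigma)=\theta(F,\sigma)$.
\end{lemma}
\begin{proof}
The color sets for $E$ are contained in those for $F$ and have the same total
size, so they are the same sets $\Gamma^+,\Gamma^-$. The vertex $(F,\alpha)$
on side $+1$ is adjacent to every vertex on side $-1$ of $H_\sigma[E]$. Its
color therefore lies in $\Gamma^+\setminus\Gamma^-$. So $\Gamma^+\ne\Gamma^-$,
and these two sets alone determine $\theta$.
\end{proof}

Suppose $B_1,\dots,B_n$ are disjoint nonempty blocks, all of whose nonempty
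unions lie in $\F$. For nonzero $X\in\{-1,0,1\}^n$, let $F_X$ be the union of
the $B_i$ with $X_i\ne0$. Let $\sigma^X$ be $\sigma$ negated on the blocks with
$X_i=-1$. If $X\preceq Y$, then $\sigma^X$ and $\sigma^Y$ agree on $F_X$, and so
\begin{equation}\label{eq:mono}
\Phi(F_X,\sigma^X)\le\Phi(F_Y,\sigma^Y).
\end{equation}

\begin{lemma}\label{lem:step}
Let $n=2K$, let $R$ be an integer, and fix $\sigma$. If
$\Phi(F_X,\sigma^X)\ge R$ whenever $|X|=K$, then $\Phi(F_X,\sigma^X)\ge R+K$
for some $X$.
\end{lemma}
\begin{proof}
Suppose not. By \eqref{eq:mono}, $R\le\Phi(F_X,\sigma^X)\le R+K-1$ whenever
$|X|\ge K$. For these $X$ put
\[
\lambda(X)=\theta(F_X,\sigma^X)\,\bigl(\Phi(F_X,\sigma^X)-R+K\bigr).
\]
For $0<|X|<K$, let $\lambda(X)$ be $|X|$ times the first nonzero entry of $X$.
Then $\lambda$ is odd and $1\le|\lambda|\le2K-1$. Tucker's lemma gives
$X\preceq Y$ with $\lambda(X)=-\lambda(Y)$. Necessarily $X\ne Y$, so
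$|X|<|Y|$. This excludes $|\lambda(X)|<K$. Hence $|X|\ge K$, and the two values
of $\Phi$ agree while those of $\theta$ differ. This contradicts
Lemma~\ref{lem:sign} applied to $F_X\subsetneq F_Y$ and $\sigma^Y$.
\end{proof}

Lemma~\ref{lem:step} produces just one bad choice of signs. The next lemma
shows that random signs are bad, and repeats the gain at $J$ scales while
keeping the number of vertices at $2^{O(K)}$.

\begin{lemma}\label{lem:forest}
Let $K$ be a positive multiple of $4$ and let $1\le J\le K$. There is a family
$\F$ for which $H_\sigma$ has at most $2^{6402K}$ vertices and
$2K\cdot128^J$ sources, with the following property. If $\sigma$ is uniformly
random, any view rule with $D<JK/2$ succeeds on $H_\sigma$ with probability at
most $2^{-20K}$.
\end{lemma}
\begin{proof}
\emph{The family.} Take a forest of $K$ complete $128$-ary trees of height $J$,
drawn from left to right. Let $\Omega$ be its set of leaves, which have height
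$0$. For a nonempty set $A$ of nodes of equal height, let $F_A$ be the set of
leaves at or below $A$. Let $w(A)$ be the number of nodes on the paths from $A$
to the tops of the trees, endpoints included. Call $A$ \emph{admissible} if
$w(A)\le50K$, and let $\F$ consist of the sets $F_A$ with $A$ admissible.
Single leaves are admissible, as is the set of all $K$ top nodes. So is every
nonempty subset of an admissible set.

An admissible set is determined by the union of its paths. That union is
described by $K$ bits for the top nodes, followed by $128$ bits for the
children of each of its nodes in breadth-first order. Hence
$|\F|\le2^{K+128\cdot50K}$, and $2|\F|\le2^{6402K}$.

\emph{The claim.} Fix a view rule. We show by induction on $h$ that every
admissible set $A$ of $K$ nodes of height $h$ satisfies
\begin{equation}\label{eq:claim}
\Pr[\Phi(F_A,\sigma)<hK]\le2^{-20K}.
\end{equation}
For $h=J$ this proves the lemma, because success on $H_\sigma$ implies
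$\Phi(\Omega,\sigma)\le2D<JK$. For $h=0$ it is trivial. Let $h\ge1$.

\emph{Two admissible sets of children.} Split $A$ from left to right into four
consecutive groups $A_1,\dots,A_4$ of size $K/4$. At each of the heights
$h,\dots,J$, the paths from different groups can share nodes only at the three
boundaries between groups. So $\sum_iw(A_i)\le w(A)+3J\le53K$, and two of the
groups have $w(A_i)<18K$. The children of either of these groups form a set
$P$ of $32K$ nodes with $w(P)<50K$, which is admissible. We will show that
\begin{equation}\label{eq:pool}
\Pr[\Phi(F_P,\sigma)<hK]\le2^{-11K}.
\end{equation}
The two sets $F_P$ are disjoint subsets of $F_A$. The two events in
\eqref{eq:pool} are therefore independent, and $\Phi(F_A,\sigma)<hK$ implies
both. So \eqref{eq:pool} gives \eqref{eq:claim}.

\emph{Proof of \eqref{eq:pool}.} Use the sets $F_{\{p\}}$, $p\in P$, as blocks.
Let $\mathcal E$ be the event that $\Phi(F_X,\sigma^X)<(h-1)K$ for some
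$X\in\{-1,0,1\}^P$ with $|X|=K$. For fixed $X$, the vector $\sigma^X$ is uniform
and the support of $X$ is an admissible set of $K$ nodes of height $h-1$. By
induction,
\[
\Pr[\mathcal E]\le\binom{32K}{K}2^K\,2^{-20K}\le(64e)^K2^{-20K}\le2^{-12K}.
\]
Negating $\sigma$ on some blocks only permutes the vectors $X$ in the definition
of $\mathcal E$. Hence $\mathcal E$ is a union of orbits
$\{\sigma^Y:Y\in\{\pm1\}^P\}$, each of size $2^{32K}$. Fix
$\sigma\notin\mathcal E$, and let
\[
Z=\{Y\in\{\pm1\}^P:\Phi(F_P,\sigma^Y)<hK\}.
\]
For every $I\subseteq P$ of size $2K$, Lemma~\ref{lem:step} with $R=(h-1)K$
gives an $X$ supported in $I$ with $\Phi(F_X,\sigma^X)\ge hK$. By
\eqref{eq:mono}, no $Y\succeq X$ lies in $Z$. So the projection of $Z$ to $I$
omits a pattern. The Sauer--Shelah lemma gives $|Z|\le(16e)^{2K}\le2^{11K}$.
The event in \eqref{eq:pool} thus occupies at most a fraction $2^{-21K}$ of
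every orbit outside $\mathcal E$. Its probability is at most
$2^{-12K}+2^{-21K}\le2^{-11K}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:whp}]
Let $K$ be the largest multiple of $4$ not exceeding $\min\{L/6402,\,s/256\}$.
If $K=0$, then $s$ or $N$ is bounded by an absolute constant. So is
$L\log(1+s/L)$, and there is nothing to prove. Otherwise put
\[
J=\min\{K,\lfloor\log_{128}(s/(2K))\rfloor\}\ge1 .
\]
The networks of Lemma~\ref{lem:forest} then lie in $\B(N,s)$. Suppose a solver
has $D<JK/2$. For each $\omega$, Lemmas~\ref{lem:view} and~\ref{lem:forest}
bound its probability of success over $\sigma$ by $2^{-20K}$. By averaging,
there is a fixed $\sigma$ for which its probability of success over $\omega$
is at most $2^{-20K}<1/2$. Hence $D_\epsilon(N,s)\ge JK/2$.

If $s\le L$, then $K=\Omega(s)$ and $L\log(1+s/L)=O(s)$. If $s>L$, then
$K=\Omega(L)$. In that case $s/(2K)\ge\max\{128,s/L\}$ and
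$\log(1+s/L)\le L+1$, so $J=\Omega(\log(1+s/L))$. In both cases
$JK=\Omega(L\log(1+s/L))$.
\end{proof}

\subsection*{The remaining results}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Suppose that $N\ge2D+2$.

\emph{Solvers satisfying \textup{(D2)}.} Fix an $\omega$ for which the solver
succeeds and satisfies (D2) on all networks in $\B(N,N)$. Let $y_i(t)$ be the
color that label $i$ selects in iteration $t$ if it was unsatisfied in all
earlier iterations. Scan the pairs $(t,i)$ in lexicographic order. If $i$ is
not yet placed and fewer than two labels have been placed at color $y_i(t)$,
\emph{place} $i$ at that color and put $t_i=t$. The first label placed at a
color gets side $+1$ and the second gets side $-1$. At most $2D$ labels are
placed, so some label $z$ never is.

Form a network on the placed labels and $z$. Draw $u\to v$ if $u$ was placed
before $v$, on the other side and at a different color. Draw $u\to z$ for every
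$u$ on side $+1$. This network is bipartite.

We claim that each placed $v$ follows $y_v$ up to iteration $t_v$ and keeps its
color afterwards. Use induction in order of placement. For $t<t_v$, two labels
had been placed at color $y_v(t)$ before $(t,v)$ was scanned. This is not the
color at which $v$ is later placed, so one of the two is an in-neighbor of $v$.
By induction it holds color $y_v(t)$ in iteration $t$. Thus $v$ is unsatisfied
before $t_v$ and follows $y_v$. In iteration $t_v$, the labels placed no later
than $v$ form a closed subnetwork that is properly colored. It belongs to
$\B(N,N)$, and by Lemma~\ref{lem:view} it behaves as it would alone. So (D2)
keeps $v$ fixed, proving the claim. The same argument shows that $z$ is
unsatisfied in every iteration, which contradicts success.

\emph{Anonymous solvers.} Take vertices $a_i,b_i$ for $0\le i\le D$, with arcs
$a_j\to b_i$ and $b_j\to a_i$ for $j<i$. Suppose that with positive probability,
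for every $j<i$, both $a_j$ and $b_j$ follow a given eventually constant color
sequence $\xi_j$. Given this event, the sequences of $a_i$ and $b_i$ are
independent and identically distributed. They are almost surely eventually
constant, and there are only countably many such sequences. So with positive
probability both equal some $\xi_i$. By induction we obtain $\xi_0,\dots,\xi_D$.
Two of these have the same limit, so the solver fails with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
(a) Run $\lceil24\ln N\rceil$ independent trials in parallel. In a trial, each
vertex $z$ draws an exponential variable $\xi_z$ of mean one. Its \emph{score}
at a vertex $v$ that it can reach is $\xi_z-\dist(z,v)$. Let $\mu(v)\ge0$ be the
largest score at $v$, and call the vertex attaining it the \emph{winner}. Call
$v$ \emph{clear} if all other scores at $v$ are at most $\mu(v)-2$.

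For all real $y$ we have $\Pr[\xi_z\ge y+2]\ge e^{-2}\Pr[\xi_z>y]$. Conditioning
on the other variables and summing over $z$ shows that $v$ is clear with
probability at least $e^{-2}$. So, for large $N$, with probability at least
$1-1/N$ every vertex is clear in some trial and all the $\xi_z$ are at most
$8\ln N$. In that case only vertices within distance $8\ln N+2$ of $v$ affect
$\mu(v)$ and whether $v$ is clear. Their scores can be collected in $O(\log N)$
iterations.

The color of $v$ consists of the index of the first trial in which it is clear,
the value $\lfloor\mu(v)\rfloor$ in that trial, and the parity of the distance
from the winner to $v$. This uses $O(\log^2N)$ colors. Suppose $u\to v$ and the
first two entries agree. The winner at $u$ has score at least
$\mu(u)-1>\mu(v)-2$ at $v$. It is therefore the winner at $v$, and the
parities differ.

(b) Put $n=\lfloor N^\delta/6\rfloor$. Take the networks $H_\sigma$ used for
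Theorem~\ref{thm:whp} with $n$ in place of both $N$ and $s$. For large $N$ they
have $JK/2>c\log^2N$, with $c=c(\delta)>0$. Feed each source by its own directed
path of $T+1$ new vertices, whose labels do not depend on $\sigma$. Extend the
sides along these paths. Add two vertices $z_+,z_-$ on opposite sides, joined
in both directions. Draw an arc from every vertex of $H_\sigma$ to the vertex
$z_\pm$ on the other side. Draw an arc into the first vertex of every path
from the vertex $z_\pm$ on the other side. The result is bipartite and strongly
connected, and has at most $n(T+2)+2\le N$ vertices.

By Lemma~\ref{lem:view}, deleting $z_+$ and $z_-$ does not change $x_v(T)$ for
$v\in H_\sigma$. For fixed $\omega$, this color is therefore a function of the
view of $v$ in $H_\sigma$. Apply Lemma~\ref{lem:forest} to this view rule, and
average over $\omega$ as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
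(a) Let $b=\lfloor k/2\rfloor$ and $m=\lfloor\sqrt{N/(2b)}\rfloor\ge1$. Fix an
$\omega$ for which the solver succeeds on every $k$-colorable network. We choose
$b$ networks from the family of Lemma~\ref{lem:sphere} in turn, on disjoint
ranges of $2m^2$ labels. Each receives an arc from every earlier vertex to each
of its own vertices. The union is $2b$-colorable at all stages. Once the earlier
networks are fixed, the final colors on the next one are given by a view rule
for that network. We can therefore choose it so that it receives at least $m$
colors. Different networks receive disjoint colors, so
$D\ge bm=\Omega(\sqrt{kN})$.

(b) First, any network of in-degree at most $d$ can be colored by a view rule
with $2d+1$ colors. Process its strong components in topological order, giving
each the lexicographically first proper extension. To see that one exists,
note that every nonempty subset $Y$ of the component has a vertex with no more
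out-neighbors than in-neighbors in $Y$. That vertex has at most $2d$ neighbors
in $Y$ and the earlier components together, so it can be colored last.

Let $q=N^{1/(k-1)}$ and $\ell=\lceil3\log N\rceil$. Each vertex draws a label
and a key as in Algorithm~\ref{alg}. Independently for $j=1,\dots,k-2$, it
becomes a \emph{$j$-hub} with probability $p_j=q^j/N$, and it draws $\ell$
uniform \emph{$j$-names} from $[\lceil4q^j\rceil]$. All these data are spread by
Lemma~\ref{lem:signal}. Every choice below is determined by the view and its
data.

At stage $0$ all vertices form one group. At a stage $j\le k-3$, call a vertex
\emph{light} if it has at most $d_j=\lceil3\ln N/p_{j+1}\rceil$ in-neighbors in
its group. The light vertices of each group receive \emph{local colors} by the
rule above, with $d=d_j$, and take no further part. Every other vertex chooses
the $(j+1)$-hub of least label among its in-neighbors in its group. Such a hub
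exists except with probability $N^{-3}$, because the groups at stage $j$ are
independent of the $(j+1)$-hubs. The vertices that choose the same hub form a
group at stage $j+1$.

Each new group lies in the neighborhood of a vertex of an old group. So groups
at stage $j$ are $(k-j)$-colorable, and groups at stage $k-2$ are bipartite.
The latter receive $O(\log^2N)$ local colors from the randomized version of
Algorithm~\ref{alg}. The union bound over pairs in the proof of
Theorem~\ref{thm:whp} covers all these groups at once.

It remains to separate different groups. Except with probability $e^{-q^j/3}$
there are at most $2q^j$ $j$-hubs. A vertex $v$ that finishes at stage $j\ge1$
takes the first index $i$ for which the $i$th $j$-name of its hub differs from
that of every other $j$-hub in its view. Each index works with probability at
least $1/2$, independently, so one exists except with probability $N^{-3}$. The
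color of $v$ consists of $j$, $i$, that name and its local color. Vertices that
finish at stage $0$ use their local colors, from a separate palette. If
$u\to v$ and the first three entries agree, then the hub of $u$ lies in the
view of $v$ and so is the hub of $v$. The two vertices are then in one group,
and their local colors differ.

Each stage $j\le k-3$ uses $O(\ell q^jd_j)=O((N/q)\log^2N)$ colors. The last
uses $O(\ell q^{k-2}\log^2N)=O((N/q)\log^3N)$. The total failure probability is
$O(kN^{-2}+ke^{-q/3})$, which is at most $1/N$ for large $N$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{CL13} A.~Checco and D.~J. Leith, ``Learning-based constraint
satisfaction with sensing restrictions,'' \emph{IEEE J. Sel. Topics Signal
Process.}, vol.~7, no.~5, pp.~811--820, 2013. arXiv:1210.7156.

\bibitem{DBL13} K.~R. Duffy, C.~Bordenave, and D.~J. Leith, ``Decentralized
constraint satisfaction,'' \emph{IEEE/ACM Trans. Netw.}, vol.~21, no.~4,
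pp.~1298--1308, 2013.

\bibitem{CL14} A.~Checco and D.~J. Leith, ``Fast, responsive decentralised
graph colouring,'' arXiv:1405.6987.

\bibitem{CS19} D.~Chakrabarty and P.~de~Supinski, ``On a decentralized
$(\Delta+1)$-graph coloring algorithm,'' arXiv:1910.13900.

\bibitem{Bert20} D.~Bertschinger, J.~Lengler, A.~Martinsson, R.~Meier,
A.~Steger, M.~Truji\'c, and E.~Welzl, ``An optimal decentralized
$(\Delta+1)$-coloring algorithm,'' arXiv:2002.05121.

\bibitem{BDPT08} S.~Bernard, S.~Devismes, M.~Gradinariu Potop-Butucaru, and
S.~Tixeuil, ``Bounds for self-stabilization in unidirectional networks,''
arXiv:0805.0851.

\bibitem{LST89} L.~Lov\'asz, M.~Saks, and W.~T. Trotter, ``An on-line graph
coloring algorithm with sublinear performance ratio,'' \emph{Discrete Math.},
vol.~75, 1989.

\bibitem{Vis92} S.~Vishwanathan, ``Randomized online graph coloring,''
\emph{J. Algorithms}, vol.~13, 1992.

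\bibitem{GKMZ14} G.~Gutowski, J.~Kozik, P.~Micek, and X.~Zhu, ``Lower bounds
for on-line graph colorings,'' in \emph{Proc. ISAAC}, 2014.

\bibitem{KYY25} K.~Kawarabayashi, H.~Yoneda, and M.~Yoneda, ``Online graph
coloring for $k$-colorable graphs,'' arXiv:2511.16100.

\bibitem{Li26} Y.~Li, ``New bounds for online coloring three-colorable
graphs,'' arXiv:2610.41516.

\bibitem{Mag26} S.~Faghfoor Maghrebi, ``An $n^{1/O(\log^*n)}$ lower bound for
online coloring of $k$-colorable graphs,'' arXiv:2611.29672.

\bibitem{BP19} E.~Boursier and V.~Perchet, ``SIC-MMAB: Synchronisation involves
communication in multiplayer multi-armed bandits,'' in \emph{Proc. NeurIPS},
2019.

\bibitem{MA95} M.~Moir and J.~H. Anderson, ``Wait-free algorithms for fast,
long-lived renaming,'' \emph{Sci. Comput. Program.}, vol.~25, 1995.

\bibitem{Coh97} E.~Cohen, ``Size-estimation framework with applications to
transitive closure and reachability,'' \emph{J. Comput. Syst. Sci.}, vol.~55,
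1997.

\bibitem{Mat03} J.~Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}.
Springer, 2003.

\bibitem{HS99} M.~Herlihy and N.~Shavit, ``The topological structure of
asynchronous computability,'' \emph{J. ACM}, vol.~46, 1999.

\bibitem{Mat04} J.~Matou\v{s}ek, ``A combinatorial proof of Kneser's
conjecture,'' \emph{Combinatorica}, vol.~24, 2004.

\bibitem{MPX13} G.~L. Miller, R.~Peng, and S.~C. Xu, ``Parallel graph
decompositions using random shifts,'' in \emph{Proc. SPAA}, 2013.

\bibitem{Wig83} A.~Wigderson, ``Improving the performance guarantee for
approximate graph coloring,'' \emph{J. ACM}, vol.~30, 1983.

\bibitem{LS93} N.~Linial and M.~Saks, ``Low diameter graph decompositions,''
\emph{Combinatorica}, vol.~13, 1993.

\bibitem{Sau72} N.~Sauer, ``On the density of families of sets,''
\emph{J. Combin. Theory Ser. A}, vol.~13, 1972.

\bibitem{She72} S.~Shelah, ``A combinatorial problem; stability and order for
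models and theories in infinitary languages,'' \emph{Pacific J. Math.},
vol.~41, 1972.

\end{thebibliography}
\end{document}
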